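\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]

\def\eps{\varepsilon}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\PP{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Lower and upper bounds on the approximate dimension of the union of two weighted games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Cheung \& Ng (2019) rewrite a union of two weighted games as an intersection in two stages: a few weighted games approximate the union, and further games repair the errors. We study how far the first stage can be improved. Suppose that a fraction $\eps$ of the $2^n$ coalitions may be decided wrongly. For large $n$ and $n^{-1/3}\le\eps\le\eps_0$, where $\eps_0>0$ is an absolute constant, we show that the number of weighted games needed in the worst case is $\exp(\Theta(\sqrt{n/\eps}\,\ln(1/\eps)))$. We also show that if no weight in the two given games exceeds $\tau$ times the Euclidean norm of its weight vector, then an intersection of $\exp(o(1/\tau))$ arbitrary weighted games is no more accurate than a single one, up to $o(1)$. For the rule that asks for a majority in either of two equal chambers, the least error is $1/8+o(1)$ for any number of games from $1$ to $\exp(o(\sqrt n))$, and it is $o(1)$ for $\exp(\omega(\sqrt n))$ games.
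\end{abstract}

\section{Introduction}
Under the Treaty of Lisbon, the Council of the European Union accepts a motion if enough member states support it and, in addition, either the supporters are populous enough or the opponents are very few. This last alternative is a union of two weighted games, and it is responsible for the high dimension of the rule. For the 2014 populations, Kurz \& Napel (2016) placed the dimension between $7$ and $13368$. Chen, Cheung \& Ng (2019) lowered the upper bound to $24$, Kober \& Weltge (2021) raised the lower bound to $8$, and Ley, Merkert \& Strautz (2026) showed that $8$ is the exact value.

The bound $24$ comes from a general theorem on unions of two weighted games, which works in two stages. The first stage is an intersection of at most $n$ weighted games, where $n$ is the number of players. The second adds one game for each maximal coalition that is still wrongly accepted. For the 2014 data, the two stages use $22$ games and $1$ game. An exact representation cannot always be so short, since the dimension can be exponential in the Boolean dimension (Faliszewski, Elkind \& Wooldridge (2009)). In fact, Kurz (2020) gave a union of two weighted games of dimension at least $2^{n/2+2}/n^2$ for $n$ divisible by $4$. His proof, however, draws its losing coalitions from a fraction $O(1/n)$ of all coalitions. Exact bounds leave open whether a better first stage, perhaps with errors in both directions, could always be both short and nearly correct.

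We show that it cannot, and we measure the cost of being nearly correct. Let $\dim_\eps(v)$ be the least number of weighted games whose intersection agrees with $v$ on all but a fraction $\eps$ of the coalitions. For large $n$ and $n^{-1/3}\le\eps\le\eps_0$, with $\eps_0$ a small absolute constant, the largest value of $\ln\dim_\eps$ over all unions of two weighted games has order
$$\sqrt{n/\eps}\;\ln(1/\eps)$$
(Theorems 1 and 2, Corollary 1). The lower bound comes from a rule with two equal chambers, for which we find the order of $\ln\dim_\eps$ for every $\eps\le\eps_0$. We then show that, when the weights of the two given games are at most $\tau$ times their Euclidean norms, $\exp(o(1/\tau))$ games gain only $o(1)$ in accuracy over one game (Theorem 3). For the two-chamber rule and fixed $\eps>0$, it follows that $\dim_\eps$ is $\exp(\Theta(\sqrt n))$ if $\eps<1/8$, and is $1$ for large $n$ if $\eps>1/8$ (Corollary 2).

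The closest earlier results concern Boolean functions. Building on Talagrand (1996), O'Donnell \& Wimmer (2007) approximated the majority function by a disjunctive normal form of size $2^{O(\sqrt n/\eps)}$. This already gives an upper bound of the same size for the two-chamber rule. Our upper bound starts from their construction, allows arbitrary weights and has the right dependence on $\eps$. Lower bounds for normal forms do not carry over to our setting, because majority is itself a weighted game. Blais \& Tan (2015) studied approximations of arbitrary Boolean functions by intersections of halfspaces. The sensitivity bound of Kane (2014) shows that very sensitive functions need many halfspaces, but a union of two weighted games is not very sensitive. Harsha, Klivans \& Meka (2012) compared intersections of halfspaces on the cube with convex sets in Gaussian space, assuming that every halfspace has evenly spread weights. Theorem 3 makes no such assumption on the approximating games. We are not aware of an earlier superpolynomial lower bound on $\dim_\eps$, with $\eps>0$ fixed, for a union of two weighted games.

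\section{Notations and definitions}
The players form the set $N=\{1,\ldots,n\}$. For $w\in\RR^n$ and $S\subseteq N$ we write $w(S)=\sum_{i\in S}w_i$, and $\|w\|$ is the Euclidean norm. Unless stated otherwise, a random coalition is uniform among all $2^n$ coalitions, and implied constants are absolute.

\begin{definition}
A simple game is a monotone function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $S$ wins, or is accepted, if $v(S)=1$. Otherwise it loses, or is rejected. The union $u\vee v$ and the intersection $u\wedge v$ are the pointwise maximum and minimum.
\end{definition}

\begin{definition}
For nonnegative weights $w$ and a quota $q$, the weighted game $[q;w]$ accepts $S$ if and only if $w(S)\ge q$.
\end{definition}

\begin{definition}
The distance of two games is $\dist(u,v)=\Pr[u(S)\ne v(S)]$. The approximate dimension $\dim_\eps(v)$ is the least $k\ge1$ such that $\dist(u,v)\le\eps$ for some intersection $u$ of $k$ weighted games. We let $D(n,\eps)$ be the maximum of $\dim_\eps(v_A\vee v_B)$ over all weighted games $v_A,v_B$ with $n$ players.
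\end{definition}

Thus $\dim_0$ is the usual dimension, which is at most $2^n$. It is convenient to admit the two constant functions as weighted games. This does not affect $\dim_\eps$ of a simple game. Indeed, replacing the constant $1$ by $[1;1,\ldots,1]$ and the constant $0$ by $[n;1,\ldots,1]$ changes an intersection only at $\emptyset$ and $N$, where it becomes correct.

\section{The two-chamber rule and two known estimates}
Let $N$ be the disjoint union of two chambers $N_1,N_2$ with $m$ players each, and put $h=\lfloor m/2\rfloor$. The \emph{two-chamber rule} $v_m^*$ accepts $S$ if
$$|S\cap N_1|>h\qquad\mbox{or}\qquad|S\cap N_2|>h.$$
It is a union of two weighted games. We call $(|S\cap N_1|,|S\cap N_2|)$ the \emph{type} of $S$. By Stirling's formula, there is an absolute constant $c_0\in(0,1]$ such that, for $m\ge4$,
\begin{equation}\label{binom}
2^{-m}\binom mi\le\frac1{\sqrt m}\ \mbox{ for all }i,\qquad
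2^{-m}\binom mi\ge\frac{c_0}{\sqrt m}\ \mbox{ for }|i-h|\le\sqrt m .
\end{equation}

Besides textbook probability, we use two published results.
\begin{itemize}
\item[(E)] (Erd\H{o}s (1945).) If at least $M$ entries of $w$ are at least $r>0$, then $w(S)$ lies in any given closed interval of length $r$ with probability at most $2/\sqrt M$.
\item[(K)] (Kane (2014), Corollary 4.) Let $f$ be the indicator function of an intersection of $k$ halfspaces. Let $z$ be uniform in $\{-1,1\}^n$, and obtain $z'$ by flipping each coordinate independently with probability $\delta\in(0,1)$. Then $\Pr[f(z)\ne f(z')]=O(\sqrt{\delta\ln 2k})$.
\end{itemize}

\section{Approximation of unions by intersections of weighted games}
Let $v=v_A\vee v_B$, where $v_A$ and $v_B$ have weights $a$ and $b$. Choose $\alpha,\beta$ so that $S$ loses in $v$ if and only if $a(S)\le\alpha$ and $b(S)\le\beta$. We describe three constructions and then combine them.

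\begin{itemize}
\item[I)] Call a family of coalitions \emph{elementary} if it has the form
$$\{S\subseteq T:\ c(S)\le\theta\}$$
with $T\subseteq N$, $c\ge0$ and $\theta\in\RR$. Such a family consists of the losing coalitions of a weighted game: give the players outside $T$ a very large weight, and put the quota slightly above $\theta$. For $c=0$ and $\theta=0$, this is the game used in the second stage of Chen, Cheung \& Ng (2019). It therefore suffices to approximate the losing coalitions of $v$ by a union of few elementary families.

\item[II)] This is a weighted version of the random construction of Talagrand (1996) and O'Donnell \& Wimmer (2007). Let $d\ge0$ be a weight vector on a set $N'\subseteq N$, let $L\ge1$ be an integer and let $\ell\ge1$. We draw a list of at most $e^{5\ell L}$ subsets of $N'$, each with a numerical label. For $S\subseteq N'$, let $\hat d(S)$ be the smallest label of a listed set containing $S$, or $\infty$ if there is none. We claim that the list can be drawn so that, for each fixed $S$,
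\begin{equation}\label{list}
d(S)\le\hat d(S)\le d(S)+2d(N')/L
\end{equation}
with probability at least $1-2e^{-\ell}$.

If $d=0$, list only $N'$, with label $0$. Otherwise put $\Delta=d(N')/L$. For each $j=0,\ldots,L$, draw $\lceil\ell e^{3\ell j}\rceil$ independent sets and label them $(j+1)\Delta$. Each set contains each player $i$ independently with probability $e^{-3\ell d_i/\Delta}$. The length of the list is at most $(L+1)\,2\ell e^{3\ell L}\le e^{5\ell L}$.

Put $x=d(S)/\Delta$. Each drawn set contains $S$ with probability $e^{-3\ell x}$. The sets with $j=\lceil x\rceil$ all fail to contain $S$ with probability at most $e^{-\ell}$, which gives the upper inequality in (\ref{list}). The lower inequality fails with probability at most
$$\sum_{j<x-1}2\ell e^{-3\ell(x-j)}\le\frac{2\ell e^{-3\ell}}{1-e^{-3\ell}}\le e^{-\ell}.$$

\item[III)] Let $H\subseteq N$ and $N'=N\setminus H$. Let $a',b'$ agree with $a,b$ on $N'$ and vanish on $H$. Suppose that
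$$a'=\kappa c+d,\qquad b'=\kappa'c+d',$$
where $\kappa,\kappa'\in\{0,1\}$ and $c,d,d'\ge0$ vanish on $H$. Draw lists for $d$ and $d'$ as in II. For $X\subseteq H$, a set $T$ with label $x$ from the first list and a set $T'$ with label $y$ from the second, take all $S\subseteq X\cup(T\cap T')$ such that
$$a(X)+\kappa c(S)+x\le\alpha\quad\mbox{and}\quad b(X)+\kappa'c(S)+y\le\beta .$$
The two inequalities amount to one upper bound on $c(S)$, so this family is elementary. There are at most $2^{|H|}e^{10\ell L}$ such families. Their union consists of the $S$ with
\begin{align*}
a(S\cap H)+\kappa c(S)+\hat d(S\setminus H)&\le\alpha,\\
b(S\cap H)+\kappa'c(S)+\hat d'(S\setminus H)&\le\beta .
\end{align*}
Suppose that both lists satisfy (\ref{list}) at $S\setminus H$. Then $S$ is not in the union if it wins in $v$, and it is in the union if
\begin{equation}\label{margin}
\alpha-a(S)\ge2d(N')/L\quad\mbox{and}\quad\beta-b(S)\ge2d'(N')/L .
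\end{equation}
\end{itemize}

Now let $0<\eps\le1/3$, and put $M=\lceil\eps^{-2}\rceil$, $L=\lceil\sqrt{n/\eps}\,\rceil$ and $\ell=\ln(1/\eps)$. Let $H$ consist of the $M$ heaviest players for $a$ together with the $M$ heaviest for $b$, with $H=N$ if $n\le M$. (Treating the heaviest players separately is a standard device; see Servedio (2007).)

Suppose first that $a'$ and $b'$ are linearly dependent. For each $X\subseteq H$, the coalitions $S\subseteq X\cup N'$ with $a(X)+a'(S)\le\alpha$ and $b(X)+b'(S)\le\beta$ then form an elementary family. These $2^{|H|}$ families represent $v$ exactly.

Otherwise, rescale the two games so that $\|a'\|=\|b'\|=1$. Put $\rho=a'\cdot b'\in[0,1)$ and $\phi=\|a'-b'\|$, so that $1-\rho^2\ge\phi^2/2$. We apply III three times and take all the resulting families:
$$\begin{array}{ccccc}
c&\kappa&\kappa'&d&d'\\ \hline
a'&1&0&0&b'\\
b'&0&1&a'&0\\
\min(a',b')&1&1&(a'-b')_+&(b'-a')_+
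\end{array}$$
The operations in the last row are coordinatewise. At most four lists are random, so all lists satisfy (\ref{list}) at a given $S\setminus H$ with probability at least $1-8\eps$. In that case $S$ is decided wrongly only if it loses in $v$ and violates (\ref{margin}) in all three rows. By the Cauchy--Schwarz inequality, $w(N')/L\le\sqrt\eps\,\|w\|$ for every $w$. So the first two rows force both margins $\alpha-a(S)$ and $\beta-b(S)$ to lie in $[0,2\sqrt\eps]$, and the third forces one of them to be at most $2\phi\sqrt\eps$. Hence $(a(S),b(S))$ lies in one of two fixed rectangles, each of area $4\phi\eps$.

We claim that, for closed intervals $I,I'$ of lengths $r,s>0$,
\begin{equation}\label{rect}
\Pr[a(S)\in I,\ b(S)\in I']\le\max\{2/\sqrt M,\ 72rs/\phi\}.
\end{equation}
If $r\le\max_i a_i'$ or $s\le\max_i b_i'$, this follows from (E) and the choice of $H$. Otherwise we use the smoothing argument of Esseen (1966). The function
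$$\psi(x)=\int_{-1}^1(1-|t|)e^{\mathrm{i}tx}\,dt=\Big(\frac{\sin(x/2)}{x/2}\Big)^2$$
is nonnegative, and it exceeds $0.9$ on $[-1,1]$. For $x_0\in I$ and $y_0\in I'$, the probability in (\ref{rect}) is therefore at most
$$2\,\EE\,\psi\Big(\frac{a(S)-x_0}r\Big)\psi\Big(\frac{b(S)-y_0}s\Big)
\le2\int_{[-1,1]^2}\prod_{i\in N'}\Big|\cos\Big(\frac{t_1a_i}{2r}+\frac{t_2b_i}{2s}\Big)\Big|\,dt .$$
Every argument of the cosine lies in $[-1,1]$, where $0<\cos x\le e^{-x^2/2}$. So the last expression is at most
$$2\int_{\RR^2}\exp\Big(-\frac18\Big\|\frac{t_1a'}r+\frac{t_2b'}s\Big\|^2\Big)dt=\frac{16\pi rs}{\sqrt{1-\rho^2}}\le\frac{72rs}\phi,$$
and (\ref{rect}) follows.

The expected fraction of wrongly decided coalitions is thus at most $8\eps+2\cdot288\eps<600\eps$. Some choice of the lists achieves this bound, and it uses at most $3\cdot2^{2M}e^{10\ell L}$ games.

For $v_m^*$ we can take $H=\emptyset$. Let $a,b$ be the indicator vectors of the chambers, let $\alpha=\beta=h$ and $L=\lceil\sqrt{m/\eps}\,\rceil$, and use only the first two rows. A losing coalition violates (\ref{margin}) in both rows only if both entries of its type lie in $[h-2\sqrt{\eps m},h]$. If $\eps\ge1/m$, this has probability at most $9\eps$ by (\ref{binom}). So $2e^{10\ell L}$ games have error at most $13\eps$. If $\eps<1/m$, we use the exact representation with at most $2^{2m}$ games.

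Replacing $\eps$ by $\eps/600$ in both arguments, we obtain the following.

\begin{theorem}
For all $n$ and all $0<\eps\le1/3$,
$$\ln D(n,\eps)=O\big(\sqrt{n/\eps}\,\ln(1/\eps)+\eps^{-2}\big).$$
For the two-chamber rule, $\ln\dim_\eps(v_m^*)=O\big(\min\{m,\sqrt{m/\eps}\,\ln(1/\eps)\}\big)$.
\end{theorem}

\section{Lower bound for the two-chamber rule}
Let $u$ be an intersection of $k$ weighted games on $N_1\cup N_2$. Let $p(i,j)$ be the proportion of the coalitions of type $(i,j)$ that $u$ rejects. Since $u$ is monotone, $p$ is nonincreasing in each argument. We show that if $k$ is small and $u$ rejects many losing coalitions near the type $(h,h)$, then it also rejects many winning ones.

\subsection{Random trades}
Lower bounds on the dimension usually rest on trades between two losing coalitions (Taylor \& Zwicker (1999), Kurz \& Napel (2016)). Here we trade a random coalition against a random perturbation of itself.

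Let $t,K,f,r$ be positive integers with $Kf\le t\le m/2$ and $8r\le K$. We claim that if $4k\le e^{K/8}$ and $p(t,t)\ge1/2$, then
\begin{equation}\label{trade}
p(t+rf,\,t-rf)+p(t-rf,\,t+rf)\ge8^{-r}/4 .
\end{equation}

Choose $S$ uniformly of type $(t,t)$. For $\nu=1,2$ and $l=1,\ldots,K$, choose uniformly at random sets
$$X_l^\nu\subseteq N_\nu\setminus S,\qquad Y_l^\nu\subseteq N_\nu\cap S,$$
all of size $f$ and pairwise disjoint. Call $l$ \emph{good} for a weight vector $w$ if $w(X_l^1\cup X_l^2)\le w(Y_l^1\cup Y_l^2)$.

For any $l$, interchanging $(X_l^1,X_l^2)$ with $(Y_l^1,Y_l^2)$, and changing $S$ accordingly, preserves the joint distribution. We may therefore make these $K$ interchanges according to independent fair coins. It follows that, for fixed $w$, the number of good indices stochastically dominates a binomial variable with parameters $K$ and $1/2$. By Hoeffding's inequality, it is below $K/4$ with probability at most $e^{-K/8}\le1/(4k)$. So with probability at least $1/2-1/4$, one of the $k$ games rejects $S$ and has at least $K/4$ good indices. Let $w$ be the weights of the first such game.

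Now choose a uniformly random set of $r$ indices. Since $r\le K/8$, they are all good for $w$ with conditional probability at least $8^{-r}$. Let $X^\nu$ and $Y^\nu$ be the unions of the $X_l^\nu$ and the $Y_l^\nu$ over the chosen indices, and put
$$S^+=(S\cup X^1)\setminus Y^2,\qquad S^-=(S\cup X^2)\setminus Y^1 .$$
If all chosen indices are good, then $w(S^+)+w(S^-)\le2w(S)$, so the same game rejects $S^+$ or $S^-$. By symmetry, $S^+$ and $S^-$ are unconditionally uniform among the coalitions of types $(t+rf,t-rf)$ and $(t-rf,t+rf)$. This proves (\ref{trade}).

\subsection{Choice of the parameters}
Suppose that $\dist(u,v_m^*)\le\eps\le\eps_0$, where $\eps_0$ is a sufficiently small absolute constant and $m$ is sufficiently large. Assume first that $\ln(1/\eps)\le\sqrt{\eps m}$. Put
$$s=\Big\lceil\frac{2\sqrt{\eps m}}{c_0}\Big\rceil,\quad t=h-s,\quad r=\Big\lfloor\frac{\ln(1/\eps)}5\Big\rfloor,\quad f=\Big\lceil\frac{2s}r\Big\rceil,\quad K=\Big\lfloor\frac tf\Big\rfloor .$$
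Then $1\le r\le s\le3\sqrt{\eps m}/c_0\le\sqrt m/20$. It follows that $2s\le rf\le3s$, that $t\ge m/4$, and that $K\ge mr/(24s)\ge8r$.

The types in $[t,h]^2$ lose in $v_m^*$, and by (\ref{binom}) their total probability is at least $(c_0s)^2/m\ge4\eps$. If $p(t,t)<1/2$, then $u$ accepts more than half of the coalitions of each of these types, which is impossible. Hence $p(t,t)\ge1/2$.

The types $(i,j)$ with $h<i\le h+s$ and $j\le h-4s$ win in $v_m^*$. By (\ref{binom}), their total probability is at least
$$\frac{c_0s}{\sqrt m}\Big(\frac12-\frac{4s}{\sqrt m}\Big)\ge\frac{\sqrt\eps}2 .$$
Each of them has $p(i,j)\ge p(t+rf,t-rf)$. Hence $p(t+rf,t-rf)\le2\sqrt\eps$, and likewise $p(t-rf,t+rf)\le2\sqrt\eps$.

But $8^{-r}/4\ge\eps^{0.42}/4>4\sqrt\eps$, so (\ref{trade}) fails. Therefore $4k>e^{K/8}$, and
$$\ln k\ge\frac{mr}{192s}-\ln4=\Omega\big(\sqrt{m/\eps}\,\ln(1/\eps)\big).$$

If instead $\ln(1/\eps)>\sqrt{\eps m}$, then $\eps<\eps_1$, where $\ln(1/\eps_1)=\sqrt{\eps_1m}$. For large $m$ we have $\eps_1\le\eps_0$, and the case already treated, applied to $\eps_1$, gives $\ln k=\Omega(m)$. Together with Theorem 1, this proves the next result.

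\begin{theorem}
There are absolute constants $\eps_0>0$ and $m_0$ such that, for $m\ge m_0$ and $0<\eps\le\eps_0$,
$$\ln\dim_\eps(v_m^*)=\Theta\big(\min\{m,\ \sqrt{m/\eps}\,\ln(1/\eps)\}\big).$$
\end{theorem}

For odd $n$ we add a null player to $v_m^*$. This does not lower $\dim_\eps$, because the vote of that player can be fixed in whichever way gives the smaller error. Since $\eps^{-2}\le\sqrt{n/\eps}$ for $\eps\ge n^{-1/3}$, the worst case follows.

\begin{corollary}
For all sufficiently large $n$, uniformly in $n^{-1/3}\le\eps\le\eps_0$,
$$\ln D(n,\eps)=\Theta\big(\sqrt{n/\eps}\,\ln(1/\eps)\big).$$
\end{corollary}

\subsection{A remark}
The first stage of Chen, Cheung \& Ng (2019) never rejects a winning coalition. For $v_m^*$ this restriction is very costly. Put $s=\lceil m^{2/3}\rceil$, and call a coalition \emph{central} if it has at least $h-s$ members in each chamber. All but a fraction $o(1)$ of the coalitions are central.

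Suppose that a weighted game accepts every winning coalition of $v_m^*$ and rejects two central coalitions $S,S'$. If $S'\setminus S$ had more than $s$ members in each chamber, then
$$\big((S\cup S')\cap N_1\big)\cup(S\cap S'\cap N_2)\quad\mbox{and}\quad(S\cap S'\cap N_1)\cup\big((S\cup S')\cap N_2\big)$$
would both win, although their weights have the same sum as those of $S$ and $S'$. So in some chamber $S'\setminus S$ has at most $s$ members. Both coalitions have between $h-s$ and $h$ members there, so they differ in at most $3s$ players of that chamber. The game therefore rejects at most $2^{m+1}(m+1)^{3s}=2^{m+o(m)}$ central coalitions.

Hence, for fixed $\gamma>0$, an intersection of $2^{(1-\gamma)m}$ such games wrongly accepts all but a fraction $o(1)$ of the losing coalitions. On the other hand, the at most $2^m$ elementary families $\{S\subseteq X\cup N_2:|S\cap N_2|\le h\}$, with $X\subseteq N_1$ and $|X|=h$, represent $v_m^*$ exactly.

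\section{Comparison of few weighted games with one}
We now identify a coalition with its vector of votes $z\in\{-1,1\}^n$. Throughout this section, $u$ is the intersection of $k$ weighted games $w^j\cdot z\ge\theta_j$ with arbitrary nonnegative weights. We show that, for small $k$, the game $u$ behaves like a convex set, and that a convex set approximates the union of two halfplanes no better than a halfplane does.

\subsection{Coalitions that are barely rejected}
Let $L\ge2$ be an integer. The \emph{head} of game $j$ consists of its $L$ heaviest players (all players if $n\le L$), and the others form its \emph{tail}. Define $\sigma_j\ge0$ by $L\sigma_j^2=\sum_{i\in\mathrm{tail}}(w_i^j)^2$. Let $u'$ be the intersection of the relaxed games $w^j\cdot z\ge\theta_j-\sigma_j$, and let $A=\{z:u(z)=0,\ u'(z)=1\}$. We claim that, for uniform $z$,
\begin{equation}\label{boundary}
\Pr[z\in A]=O\big(\sqrt{\ln(2k)/L}\big).
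\end{equation}
This is a variant of the Littlewood--Offord theorem for polytopes of O'Donnell, Servedio \& Tan (2018). We deduce it from (K).

Let $R$ contain each player independently with probability $1/L$, independently of $z$. We first check that, if $\sigma_j>0$, then
\begin{equation}\label{push}
\Pr\Big[\sum_{i\in R}w_i^jz_i\ge\sigma_j/2\Big]\ge\frac9{256}.
\end{equation}
If some tail weight exceeds $\sigma_j$, then so do all $L$ head weights. The set $R$ meets the head with probability at least $1-1/e$. Given such an $R$, with probability at least $1/4$ a chosen head term is positive and the other terms have a nonnegative sum.

Otherwise, let $Y$ be the part of the sum that comes from the tail. Then $\EE Y^2=\sigma_j^2$ and $\EE Y^4\le4\sigma_j^4$. The Paley--Zygmund inequality and symmetry give $\Pr[Y\ge\sigma_j/2]\ge9/128$. The part from the head is independent of $Y$ and symmetric, so (\ref{push}) holds in both cases.

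For $z\in A$, let $J$ be the first of the $k$ games that rejects $z$. Note that $\sigma_J>0$. For $z\notin A$ put $J=0$. Write $z_R$ for the votes of the players in $R$. Since the votes are independent, the chain rule for mutual information gives, as in Shearer's lemma,
$$\mathrm{I}(J;R,z_R)\le\EE_R\sum_{i\in R}\mathrm{I}(J;z_i\mid z_1,\ldots,z_{i-1})=\frac{\mathrm{I}(J;z)}L\le\frac{\ln(k+1)}L .$$
By Pinsker's inequality, the joint law of $J$ and $(R,z_R)$ is within total variation distance $\sqrt{\ln(2k)/L}$ of the product of their laws. With (\ref{push}), we get
$$\Pr\Big[J\ne0,\ \sum_{i\in R}w_i^Jz_i\ge\sigma_J/2\Big]\ge\frac9{256}\Pr[z\in A]-\sqrt{\ln(2k)/L}.$$
On the event on the left, $u'$ accepts $z$ but rejects the vector obtained by flipping the votes in $R$. So (K), applied to $u'$, proves (\ref{boundary}).

\subsection{Convex combinations of biased votes}
Let $U_1,\ldots,U_n$ be independent and uniform in $[-1,1]$. For $\mu\in[-1,1]^n$, put $z_i^\mu=1$ if $U_i\le\mu_i$ and $z_i^\mu=-1$ otherwise. Then $\EE z^\mu=\mu$, and $z^\mu$ is nondecreasing in $\mu$.

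Let $\mu=\sum_l\lambda_l\mu^l$ be a convex combination of finitely many vectors $\mu^l\in[-\delta,\delta]^n$, where $0<\delta\le1/2$, and suppose that $\|\mu\|\le\Lambda$. We claim that
\begin{equation}\label{convex}
\Pr\big[u(z^{\mu^l})=1\mbox{ for all }l,\ \ u(z^\mu)=0\big]=O_\Lambda\big((\delta\ln2k)^{1/8}\big).
\end{equation}

Put $\xi=\sqrt{\delta\ln2k}$. We may assume that $\xi$ is small. Use the previous subsection with $L=\lceil\xi/\delta\rceil$, so that $\ln(2k)/L\le\xi$ and $\delta L\le2\xi$. Write $z=z^\mu$. Its density with respect to the uniform law has second moment $\prod_i(1+\mu_i^2)\le e^{\Lambda^2}$. By the Cauchy--Schwarz inequality and (\ref{boundary}),
$$\Pr[z\in A]=O_\Lambda(\xi^{1/4}).$$

If $u(z)=0$ and $z\notin A$, there is an index $j$, determined by $z$, with $w^j\cdot z<\theta_j-\sigma_j$. The event in (\ref{convex}) then forces
$$w^j\cdot\zeta>\sigma_j,\qquad\mbox{where }\ \zeta=\sum_l\lambda_lz^{\mu^l}-z .$$
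The pairs $(z_i,\zeta_i)$ are independent, with $\EE\zeta_i=0$ and $|\zeta_i|\le2$. Moreover $\zeta_i=0$ unless $|U_i|\le\delta$, and each value of $z_i$ has probability at least $1/4$. Hence $\Pr[\zeta_i\ne0\mid z]\le4\delta$.

The variables $\EE[\zeta_i\mid z]$ are independent, have mean zero and are bounded by $8\delta$. By Hoeffding's inequality, the probability that
$$\sum_{i\in\mathrm{tail}}w_i^{j'}\,\EE[\zeta_i\mid z]>\sigma_{j'}/2\quad\mbox{for some game }j'$$
is at most $k\exp(-1/(512\delta^2L))\le k(2k)^{-1/(1024\xi^3)}=O(\xi)$.

Condition on a vector $z$ for which this does not happen, and consider its game $j$. With probability at least $1-4\delta L$, the vector $\zeta$ vanishes on the head. The tail contributes to $w^j\cdot\zeta$ a variable with mean at most $\sigma_j/2$ and variance at most $16\delta L\sigma_j^2$. By Chebyshev's inequality, $w^j\cdot\zeta>\sigma_j$ has conditional probability at most $68\delta L=O(\xi)$. (If $\sigma_j=0$, the tail contributes nothing.) Adding the three bounds proves (\ref{convex}).

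\subsection{Convex sets in the plane}
Let $\PP$ consist of the sets $\{(x,y):\lambda x+\lambda'y\ge\theta\}$ with $\lambda,\lambda'\ge0$, including the empty set and the whole plane. Let $Q=\{x<\alpha,\ y<\beta\}$. For a finite set $F\subset\RR^2$, put
$$C(F)=\conv F+\{(t,t):t\ge0\}.$$
We claim that there is a $P\in\PP$ with
\begin{equation}\label{plane}
P\cap Q\subseteq C(F)\qquad\mbox{and}\qquad C(F)\setminus\overline Q\subseteq P .
\end{equation}

Write $C=C(F)$ and translate so that $\alpha=\beta=0$. If $C$ is empty, take $P=\emptyset$. If $C$ is nonempty and misses $Q$, separate the two convex sets by a line. Since $Q$ is the negative quadrant, we get $P=\{\lambda x+\lambda'y\ge0\}$ with $\lambda,\lambda'\ge0$, containing $C$ and missing $Q$.

Suppose that $C$ meets $Q$ but misses the open negative $y$-axis. By convexity, $C$ has no point with $x>0$ and $y<0$, so $P=\{y\ge0\}$ works. The case of the negative $x$-axis is symmetric.

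In the remaining case, let $(-s,0)$ and $(0,-t)$ be the points of $C$ on the two negative axes with $s,t>0$ maximal. Take $P=\{x/s+y/t\ge-1\}$. The segment between these two points meets the diagonal, so $C$ contains the origin. Hence $C$ contains the triangle with these three vertices, and with it $P\cap Q$. If a point of $C\setminus P$ had $y>0$, the segment joining it to $(0,-t)$ would cross the $x$-axis to the left of $(-s,0)$, contrary to the choice of $s$. The case $x>0$ is symmetric, and (\ref{plane}) follows.

\subsection{Passage to the limit}
Consider a sequence of unions $v=v_A\vee v_B$ and of intersections $u$ of $k$ weighted games. All the data may vary along the sequence. Write $v_A$ and $v_B$ as $a\cdot z\ge\alpha'$ and $b\cdot z\ge\beta'$ with $\|a\|=\|b\|=1$. Suppose that all $a_i,b_i$ are at most $\tau$, and that $\tau\ln2k\to0$.

Passing to a subsequence, we may assume that $a\cdot b\to\rho\in[0,1]$, $\alpha'\to\alpha$ and $\beta'\to\beta$, where $\alpha,\beta$ may be infinite. For uniform $z$, the central limit theorem shows that $Z(z)=(a\cdot z,\,b\cdot z)$ converges in law to a centred Gaussian vector with unit variances and correlation $\rho$. If $\rho=1$, or if $\alpha$ or $\beta$ is infinite, then one of $v_A,v_B$ has distance $o(1)$ from $v$.

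In all other cases, let $g$ be the limiting density, let $Q=\{x<\alpha,\ y<\beta\}$, and put
$$E^*=\inf_{P\in\PP}\int_{P\triangle Q^c}g .$$
For each fixed $P=\{\lambda x+\lambda'y\ge\theta\}$, the distance from $v$ to the weighted game $(\lambda a+\lambda'b)\cdot z\ge\theta$ tends to the integral above. We will prove that
\begin{equation}\label{limit}
\liminf\dist(u,v)\ge E^* .
\end{equation}

Fix a radius $M\ge1$ and a mesh $\eta\in(0,1)$. Let $\Gamma$ be the set of points of $\eta\mathbb Z^2$ of norm at most $M$, and let $\square_p=p+[-\eta/2,\eta/2)^2$. In this subsection, implied constants may depend on $\rho$, and $o(1)$ refers to the sequence with $M$ and $\eta$ fixed.

Let $G$ be the Gram matrix of $a$ and $b$. For a column vector $p\in\RR^2$, define
$$\mu_i(p)=(a_i,b_i)\,G^{-1}p,\qquad z^p=z^{\mu(p)} .$$
The map $\mu$ is linear, and $\mu(p)\ge0$ when $p=(t,t)$ with $t\ge0$. For $\|p\|\le M$ we have
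$$\max_i|\mu_i(p)|=O(M\tau),\qquad\|\mu(p)\|^2=p^{\top}G^{-1}p,\qquad\mu(p)\cdot z=p^{\top}G^{-1}Z(z).$$
We need three facts.

\begin{itemize}
\item[(a)] The vector $Z(z^p)-Z(z^0)$ has mean $p$, and its coordinates have variance $O(M\tau)$. So for each $p\in\Gamma$, the event $\{Z(z^p)\in\square_p\}$ differs by an event of probability $o(1)$ from
$$\Omega=\{Z(z^0)\in\square_0\}.$$
Also $\Pr[\Omega]=\eta^2g(0)e^{O(\eta^2)}+o(1)$.

\item[(b)] If $p\in\Gamma$ and $Z(z)\in\square_p$, then expanding the logarithm gives
$$2^n\Pr[z^p=z]=\prod_i(1+\mu_i(p)z_i)=\frac{g(0)}{g(p)}\,e^{O(M\eta)+o(1)} .$$

\item[(c)] With probability $1-o(1)$, the random set $F=\{p\in\Gamma:u(z^p)=1\}$ satisfies $F=\Gamma\cap C(F)$. To see this, consider a fixed $F_0\subseteq\Gamma$ and a fixed $p\in\Gamma\cap C(F_0)$. Write $p=p'+(t,t)$ with $p'\in\conv F_0$ and $t\ge0$. Then $z^p\ge z^{p'}$. By (\ref{convex}) with $\delta=O(M\tau)$, the probability that $F_0\subseteq F$ and $p\notin F$ is $o(1)$. The number of pairs $(F_0,p)$ is bounded.
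\end{itemize}

The cells $\square_p$ are disjoint. Applying (b) and then (a), we get
\begin{align*}
\dist(u,v)&\ge e^{-O(M\eta)}\sum_{p\in\Gamma}\frac{g(p)}{g(0)}\Pr[u(z^p)\ne v(z^p),\ Z(z^p)\in\square_p]-o(1)\\
&\ge e^{-O(M\eta)}\,\EE[W\mid\Omega]-o(1),
\end{align*}
where $W$ is the sum of $\eta^2g(p)$ over the $p\in\Gamma$ with $u(z^p)\ne v(z^p)$.

Conditionally on $\Omega$, with probability $1-o(1)$, we have $F=\Gamma\cap C(F)$ and $Z(z^p)\in\square_p$ for all $p\in\Gamma$. Suppose that this happens, and choose $P$ for $F$ as in (\ref{plane}). Let $p\in\Gamma$ have distance more than $2\eta$ from the two lines that bound $Q$. Far enough along the sequence, $v(z^p)=0$ if and only if $p\in Q$. If moreover $p\in P\triangle Q^c$, then (\ref{plane}) shows that $u(z^p)\ne v(z^p)$.

Thus $W$ is at least a Riemann sum for the integral of $g$ over the part of $P\triangle Q^c$ in the disc of radius $M$. The cells that are omitted or cut lie within $O(\eta)$ of three lines and a circle, and $g$ is bounded and Lipschitz. So, uniformly in $P$,
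$$W\ge E^*-\int_{\|p\|>M}g-O_M(\eta).$$
Taking the limit along the sequence, then $\eta\to0$ and then $M\to\infty$, we obtain (\ref{limit}).

If the following statement failed for some $\gamma$, counterexamples with $\kappa\to0$ would form a sequence of the kind just considered. It is therefore proved.

\begin{theorem}
For every $\gamma>0$ there is a $\kappa>0$ with the following property. Let $v_A,v_B$ be weighted games with nonzero weight vectors $a,b$ such that $a_i\le\tau\|a\|$ and $b_i\le\tau\|b\|$ for all $i$. Let $u$ be an intersection of $k$ arbitrary weighted games, where $\tau\ln2k\le\kappa$. Then there is a single weighted game $u_1$, with weights $\lambda a+\lambda'b$ for some $\lambda,\lambda'\ge0$, such that
$$\dist(u_1,v_A\vee v_B)\le\dist(u,v_A\vee v_B)+\gamma .$$
\end{theorem}

\subsection{The two-chamber rule}
For $v_m^*$ we have $\tau=m^{-1/2}$ and $\rho=\alpha=\beta=0$. To compute $E^*$, reflect the plane in the origin. We must then approximate the positive quadrant, under the standard Gaussian law, by a halfplane $\{x\cos\vartheta+y\sin\vartheta>t\}$ with $0\le\vartheta\le\pi/2$ and $-\infty\le t\le\infty$.

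The error $E(\vartheta,t)$ is continuous on this compact set of parameters. It is at least $1/4$ if $t\le0$, if $t=\infty$, or if $\vartheta\in\{0,\pi/2\}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For the other parameters, conditioning on $s=x\cos\vartheta+y\sin\vartheta$ gives
$$E(\vartheta,t)=\frac14+\int_t^\infty\varphi(s)\big(3-2\Phi(s\tan\vartheta)-2\Phi(s\cot\vartheta)\big)\,ds .$$
Hence
$$\frac{\partial E}{\partial\vartheta}=\frac1\pi\Big(e^{-t^2/(2\sin^2\vartheta)}-e^{-t^2/(2\cos^2\vartheta)}\Big),$$
which is negative for $\vartheta<\pi/4$ and positive for $\vartheta>\pi/4$. Finally,
$$E(\pi/4,t)=\frac14+\int_{\Phi(t)}^1(3-4x)\,dx$$
is smallest when $\Phi(t)=3/4$, where it equals $1/8$. So $E^*=1/8$, and this value is approached by a game in which all players have the same weight. Combining (\ref{limit}) with Theorem 1, we reach our last result.

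\begin{corollary}
Let $m\to\infty$. The least distance from $v_m^*$ to an intersection of $k=k(m)\ge1$ weighted games tends to $1/8$ if $\ln k=o(\sqrt m)$, and it tends to $0$ if $\ln k/\sqrt m\to\infty$. For fixed $\eps\in(0,1/8)$ we have $\ln\dim_\eps(v_m^*)=\Theta_\eps(\sqrt m)$. For fixed $\eps>1/8$ we have $\dim_\eps(v_m^*)=1$ when $m$ is large.
\end{corollary}

In particular, the scale $1/\tau$ for $\ln k$ in Theorem 3 cannot be enlarged.

\section{Conclusion}
The first stage of Chen, Cheung \& Ng (2019) succeeds for the Council, where the population rule alone already differs from the union on only ten coalitions (for the 2014 data). Theorem 3 shows that, for evenly spread weights, something of this kind is necessary: if $\exp(o(1/\tau))$ weighted games approximate the union well, then so does one. In the worst case, a fixed small error costs $\exp(\Theta(\sqrt n))$ games. These results are asymptotic and do not change the known values for the Council itself.

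One range remains open. For $\eps<n^{-1/3}$ we have found the order of $\ln\dim_\eps$ only for the two-chamber rule, and we do not know whether the term $\eps^{-2}$ in Theorem 1 can be removed for all unions.

\end{document}
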